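# Does Label Noise Gradient Descent Forget What It Memorizes? One Stray Patch Prevents Generalization in the Low SNR Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Flipping labels at random during gradient descent (GD) can make a neural network give up memorized noise in favor of a weak signal. Huang et al. (2025) studied this effect for a two-layer convolutional network, and their test error guarantee places no lower bound on the signal strength. We show how far such a guarantee can be extended. For arbitrary noise patches that are orthogonal to the signal and longer than it, in any dimension, small-step label noise GD learns the signal and silences the training noise. It also generalizes once the signal exceeds the noise level in every single direction by a logarithmic margin. Some such condition on the signal is necessary. We add one faint random patch to one training example and prove that, for weak signals, the test error stays above 0.24 throughout training, although the network approaches a flattest interpolator. The network memorizes this patch and later unlearns it, which leaves large weights that no training example activates. The critical length of the patch, relative to the noise, is $\sqrt n/d$ up to the square root of the width.

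## 1 Introduction

In the signal-noise model of Cao et al. [2], an input consists of a patch carrying the label and a patch of Gaussian noise. When the signal-to-noise ratio (SNR) is low, GD fits the training set with the noise patches and generalizes poorly. Huang et al. [1] proposed to resample label flips at every step, and argued that this keeps memorization in check until the signal is learned.

Two features of their result suggest a broad principle. It has no lower bound on the signal strength, unlike the guarantee for sharpness-aware minimization (SAM) in [3]. The authors also remark that the analysis carries over to inputs with more patches. Since label noise is known to drive GD toward flat minimizers [4–6], one may expect it to remove whatever has been memorized. This leads to the following question.

> *If label noise GD learns the signal and stops responding to all noise in the training set, must it generalize?*

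### 1.1 Our contributions

The answer depends on the strength of the signal.

**Theorem 1.1 (Informal).** *Run label noise GD with a small step size on $n$ examples in dimension $d$, with signal vector $\mu$.*

1. *If the noise patches are orthogonal to $\mu$ and longer than $\mu$, the network learns the signal, silences the training noise and approaches minimal sharpness. Its test error is $\exp(-\tilde\Omega(\|\mu\|^2/\sigma^2))$, where $\sigma$ bounds the noise in each single direction.*
2. *In the model of [1], give one training example an extra random patch, $\delta$ times as long as the noise, and let the signal be weak. If $\delta\ll\sqrt n/d$, the test error is at least $0.24$ throughout training. If $\delta$ exceeds this threshold by the square root of the width, the network generalizes.*

Three points deserve emphasis.

- **The positive result is distribution-free.** It needs no high dimension, near-orthogonality or Gaussianity, and the noise may depend on the label.
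- **The failure is invisible on the training set.** The bad network responds to every training patch almost exactly as a network with zero test error does. It is also almost equally flat.
- **Label noise causes the damage.** Gradient flow on the expected loss all but ignores the extra patch. The flips move one example's margin onto that patch, which takes large weights. Unlearning it removes only the weights that are still active.

## 2 Problem Setup

**Data generating process.** We start from the distribution in [1, 2].

**Definition 2.1.** Fix $\mu\in\mathbb R^d$. Under $\mathcal D$, the label $y$ is uniform on $\{\pm1\}$. The input consists of the signal patch $y\mu$ and an independent noise patch $\xi\sim\mathcal N(0,\sigma_p^2(I-\mu\mu^\top/\|\mu\|^2))$.

**Definition 2.2 (Stray patch).** Draw $n$ examples from $\mathcal D$, with noise patches $\xi_1,\dots,\xi_n$. Give example 1 a third patch $\xi_0$, uniform among the vectors of length $\delta\sigma_p\sqrt d$ that are orthogonal to its other two patches. All other inputs, including test inputs, have a zero third patch.

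More generally, an example may have any finite list of noise patches orthogonal to $\mu$. Let $c_*$ be the smallest eigenvalue of the Gram matrix of one example's nonzero noise patches, minimized over the training set. With one noise patch each, $c_*=\min_i\|\xi_i\|^2$. We write $\varepsilon=\|\mu\|^2$, and $n_j$ for the number of examples with label $j$.

**Neural network and loss function.** The filters $w_{j,r}$, for $j=\pm1$ and $r\in[m]$, start with independent $\mathcal N(0,\sigma_0^2)$ entries. With $\theta=W/\sqrt m$, the network is
$$f=\sum_{\text{patches }x}\big(F_+(x)-F_-(x)\big),\qquad F_j(x)=\sum_{r=1}^m\langle\theta_{j,r},x\rangle_+^2 .$$
The test error is $L_{\mathcal D}(\theta)=\mathbb P(y\ne\operatorname{sign}f)$. Let $\theta^\perp$ be the part of $\theta$ orthogonal to $\mu$, and put
$$A_j=F_j(j\mu),\qquad B_j=F_{-j}(j\mu),\qquad S_j=A_j-B_j .$$
The margin of example $i$ is $M_i=S_{y_i}+N_i$, where $N_i$ comes from its noise patches. We measure memorization by $\mathrm{Mem}=\sum_x(F_+(x)+F_-(x))$, summed over all training noise patches.

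**Label noise GD.** Each step flips every label independently with probability $p\in(0,1/2)$, and then takes a gradient step of size $\eta$ on the average logistic loss. Set
$$\alpha=\frac{\eta}{nm},\qquad v=p(1-p),\qquad L=\log\frac{1-p}{p},\qquad e_i=M_i-L .$$
Let $J$ be the Jacobian of $M$ with respect to $\theta$. The update is
$$\theta_{t+1}=\theta_t+\alpha J^\top g_t,\qquad g_t=h+\zeta_t,\qquad h_i=\frac1{1+\exp(M_i)}-p. \tag{1}$$
Here $\zeta_{t,i}=p-\mathbf 1\{\text{label $i$ is flipped}\}$ is centered with variance $v$, and $h_i=-ve_i+O(e_i^2)$.

**Sharpness.** The expected loss is minimized on $Z=\{e=0\}$. There the trace of its Hessian is proportional to $R=\frac14\operatorname{tr}K$, where $K=JJ^\top$. Since $R\ge c_*\mathrm{Mem}+\varepsilon\sum_iS_{y_i}$ and $\sum_iN_i\le\mathrm{Mem}$,
$$R-\varepsilon Ln-\varepsilon\sum_ie_i\ \ge\ (c_*-\varepsilon)\,\mathrm{Mem}. \tag{2}$$
If $c_*>\varepsilon$, the minimum of $R$ on $Z$ is therefore $\varepsilon Ln$. It is attained by the network with $\theta^\perp=0$, $A_j=L$ and $B_j=0$, which has zero test error.

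**Definition 2.3.** A point $\theta$ is *$\kappa$-flat* if $\|e\|$, $|S_\pm-L|$, $\mathrm{Mem}$ and $|R-\varepsilon Ln|$ are all at most $\kappa$.

## 3 Main results

Throughout, $p$ is fixed, and $c,C>0$ depend only on $p$ unless stated otherwise. A statement holds *for small steps* if its probability over the flips tends to 1 as $\eta\to0$, with everything else fixed.

**Assumption 3.1.** The training set follows Definition 2.2. Let $s=\sigma_0\sigma_p\sqrt d$ and $q=mn/s$. For a large constant $C_0$:

1. $n\ge C_0$, and we condition on labels with $y_1=+1$ and $n/3\le n_-\le n_+-2$.
2. Either **(a)** $m\ge8^n$, or **(b)** $m\ge C_0\log n$ and $\xi_1,\dots,\xi_n$ have been orthogonalized by Gram–Schmidt, keeping their lengths.
3. $s\le1$, $d\ge q^{C_0}$ and $0<\delta\le d^{-1/2}$.

The first item places the stray patch in the larger class. Its conditions on the class sizes hold, up to exchanging the labels, with probability $1-O(n^{-1/2})$. The second item is used only to keep $K$ invertible. Case (a) keeps the independent noise of [1], and case (b) allows logarithmic width.

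We begin with the counterexample.

**Theorem 3.2 (One stray patch prevents generalization).** *Suppose Assumption 3.1 holds and $\delta\le c\sqrt n/d$. Fix the direction of $\mu$. With probability at least $1-C/n$ over the patches and the initialization, there is $\mu_0>0$ with the following property. For every $\|\mu\|\in(0,\mu_0)$ and every $T<\infty$, for small steps,*
$$L_{\mathcal D}(\theta_t)\ge0.24\qquad\text{for all }t\le T/\eta^2 .$$

The next theorem applies to this example too. It shows that the horizon $T/\eta^2$ is long enough for the signal to be learned. Define
$$V(\theta)=\|\theta^\perp\|^2+\frac1\varepsilon\sum_j\Big(B_j+A_j-L-L\log\frac{A_j}L\Big)\ge0 .$$

**Theorem 3.3 (Distribution-free guarantee).** *Take any training set containing both labels, with noise patches orthogonal to $\mu$ and $c_*>\|\mu\|^2>0$. Take any initialization with $0<V_0:=V(\theta_0)<\infty$. For every $\kappa\in(0,L/2]$ and every sufficiently large $T$, the following hold for small steps.*

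1. *All but a fraction $\kappa$ of the iterates with $t\le T/\eta^2$ are $\kappa$-flat.*
2. *Let the test noise patches be orthogonal to $\mu$ and satisfy $\mathbb E\exp(\sigma^{-2}\sum_x\langle u,x\rangle^2)\le2$ for all unit vectors $u$. Then these iterates have test error at most $2\exp(-L/(4\sigma^2V_0))$.*

*For Gaussian initialization with $\sigma_0\|\mu\|\sqrt d\le1$, with probability $1-C\exp(-cm)$ this bound is at most*
$$2\exp\Big(-\frac{c\,\|\mu\|^2}{\sigma^2\log(2/(\sigma_0\|\mu\|))}\Big).$$

Under $\mathcal D$ one may take $\sigma^2=3\sigma_p^2$. The last result locates the critical length of the stray patch.

**Theorem 3.4 (Longer stray patches are harmless).** *Under Assumption 3.1, and with the same quantifiers as in Theorem 3.2, every $\kappa$-flat iterate with $t\le T/\eta^2$ and $\kappa\le\min(\delta^2,L/2)$ satisfies*
$$L_{\mathcal D}(\theta_t)\le2\exp\Big(-\frac{c}{s^2+mn/(\delta d)^2}\Big).$$
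*Without the stray patch, the bound holds with $s^2$ alone in the denominator.*

**Remark 3.5.** For small $s$, deleting the stray patch restores generalization, and so does making it *longer*. In case (b) with $m=O(\log n)$, the two thresholds differ by a factor $O(\sqrt{\log n})$.

The example can also be made i.i.d. Let each input carry a stray patch with probability $1/n$. The training set then has the required form with probability bounded away from zero, and the test error changes by at most $1/n$.

**Comparison with Huang et al. [1].** Their Theorem 3.3 concerns Definition 2.1 with $d=\tilde\Omega(n^2)$ and a restricted flip rate. Our Theorem 3.3 drops these conditions and allows arbitrary noise orthogonal to the signal, but needs $\|\mu\|=\tilde\Omega(\sigma)$. Theorem 3.2 shows that no guarantee in this generality can do without a lower bound on the signal. In particular, the extension to more patches fails when their noise levels may differ. We do not use their theorems. Their stopping times have order $1/\eta$, whereas we work on the scale $\eta^{-2}$ of [4–6].

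**Comparison with SAM [3].** The SAM guarantee assumes $\|\mu\|=\tilde\Omega(\sigma_p)$, and the absence of this condition is presented in [1] as an advantage of label noise. Our results show that this advantage depends on the noise model. We make no claim about SAM on our example.

## 4 Proof Sketch

Rescale the inputs, weights and step size so that $\sigma_p^2d=1$. Put $\gamma=q/\sqrt d$. We write $\bar q$ for a quantity bounded by $q^C$, with $C$ independent of $C_0$; it may change from line to line. Thus $\bar q\gamma$ and $\bar q\delta$ are as small as we wish.

### 4.1 Signal-noise decomposition

For small steps, the iterates follow two flows in turn:
$$\dot\theta=J^\top h, \tag{3}$$
$$\dot\theta=J^\top\lambda-\nabla R,\qquad\lambda=K^{-1}J\nabla R. \tag{4}$$
The second runs on $Z$, in the slow time $\tau=v\alpha^2t$. We call their concatenation *the path*.

**Proposition 4.1.** *Suppose the patches within each example are orthogonal. Suppose (3) converges to a point of $Z$, from which (4) exists up to time $\bar T$ with $K\succ0$. For every $\kappa>0$ and for small steps, all iterates with $t\le\bar T/(v\alpha^2)$ lie within distance $\kappa$ of this path.*

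For smooth losses this is the limit found by Li, Wang and Arora [6]. Squared ReLU is not twice differentiable, and our example depends on what happens at its kink, so Appendix C gives a proof.

For $0\le i\le n$, set
$$c_i=\|\xi_i\|^2,\qquad u_i=\xi_i/\|\xi_i\|,\qquad G_{ik}=\langle u_i,u_k\rangle,\qquad z_{j,r,i}=\langle\theta_{j,r},u_i\rangle .$$
Let $y_0=y_1$ and $\lambda_0=\lambda_1$. Write $P_i=F_{y_i}(\xi_i)$ and $Q_i=F_{-y_i}(\xi_i)$, and put $a=\sqrt{P_0}/\delta$ and $b=\sqrt{Q_0}/\delta$. Following [2], decompose
$$\theta^\perp_{j,r}=\theta^\perp_{j,r}(\text{init})+\sum_{i=0}^n\rho_{j,r,i}u_i .$$
Take $(\chi,\lambda)=(0,h)$ on (3) and $\chi=1$ on (4). With $\Lambda_j=\sum_{i\ge1:\,y_i=j}\lambda_i$,
$$\dot\rho_{j,r,i}=\begin{cases}\varphi_i\,z_{j,r,i}^+,& j=y_i,\\ \psi_i\,z_{j,r,i}^+,& j=-y_i,\end{cases}\qquad \varphi_i=2c_i(\lambda_i-\chi c_i),\quad\psi_i=-2c_i(\lambda_i+\chi c_i), \tag{5}$$
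$$\dot A_j=4\varepsilon(\Lambda_j-\chi\varepsilon n_j)A_j,\qquad\dot B_j=-4\varepsilon(\Lambda_j+\chi\varepsilon n_j)B_j. \tag{6}$$
The key feature of (5) is that a coefficient is frozen whenever its preactivation is negative.

### 4.2 Proof Sketch for Theorem 3.2

The lemmas below hold on the event of Lemma B.1. Limits $\varepsilon\to0$ keep the initialization and the direction of $\mu$ fixed.

**First stage.** The ordinary noise patches are memorized.

**Lemma 4.2.** *For $\varepsilon\in[0,1]$, flow (3) converges to a point of $Z$, with length and $\int\|h\|$ at most $\bar q$. From there (4) exists for all time, with $K\succ0$, $R\le\bar q$ and $\int\|\dot\theta\|^2\le\bar q$. On the whole path, $z_{j,r,k}\le\bar q$ for $k\ge1$.*

*Up to any fixed slow time, as $\varepsilon\to0$, the path converges uniformly to the path for $\varepsilon=0$, and $A_j,B_j$ change by factors $1+o(1)$.*

**Second stage.** A margin is flatter when it is carried by a shorter patch, so example 1 switches to the stray patch. We measure progress by
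$$X=(c_1-c_0)P_1+(c_1+c_0)Q_1+2c_0Q_0+2\sum_{k\ge2}c_kQ_k .$$

**Lemma 4.3.** *For $\varepsilon=0$, the path is bounded, $P_0\le C$ and $b\le\bar q$ throughout, and $X\to0$. In particular, $P_0\to L$.*

The positive filters now have weight of order $1/\delta$ along $u_0$. This weight leaks into the noise patches of the negative class. The network cancels the leak with coefficients $\rho_{+,r,k}\approx-(G_{0k})_+\,z^+_{+,r,0}$.

**Third stage.** The signal takes over and the stray patch is unlearned.

**Lemma 4.4.** *There is $\tau_2$ such that, for every sufficiently small $\varepsilon>0$, the following hold for some $\tau_3>\tau_2$.*

1. *$P_0(\tau_2)\ge L/2$. On the whole path, $P_0\le C$, $b\le\bar q$ and $S_\pm\le2L$.*
2. *On $[\tau_2,\tau_3]$, $\psi_i<0$ for every $i$.*
3. *For all $\tau\ge\tau_3$, $a\le1$ and $b\le1$.*

As the leak disappears, the affected preactivations turn negative and the canceling coefficients freeze. There are about $n$ of them, each of size $1/(\delta\sqrt d)$. A fresh noise patch therefore sees a preactivation of order $\sqrt n/(\delta d)$.

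### 4.3 Proof Sketch for Theorem 3.3

The signal activations evolve multiplicatively, whatever the geometry of the noise. Together with homogeneity, this gives $V$ the expected increment $4\alpha\langle h,e\rangle+4\alpha^2v(R+\varepsilon Ln)$. The flips keep the residuals fluctuating, so the first term is on average at most $-8\alpha^2vR$. Hence $V$ decreases until $R$ nears its minimum. Appendix E proves this without assuming that $K$ is invertible.

## 5 Conclusion and limitation

Label noise GD suppresses memorization on the training set for very general noise, but suppression need not erase it. With a strong signal the leftover weights are harmless. With a weak signal, one faint patch can make them decisive.

**Limitations.** The required smallness of $\eta$, and of $\|\mu\|$ in Theorems 3.2 and 3.4, is not quantified. The horizon is $T/\eta^2$ for arbitrary fixed $T$, and slower time scales are not analyzed. With independent Gaussian noise, our proof of the counterexample needs width and dimension exponential in $n$. We report no experiments.

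# Appendix

## A Additional related works

**Label noise and flatness.** The drift toward small Hessian trace is due to [4, 5], and its limiting flow to [6], which builds on [7]. Global guarantees are known for diagonal networks [6, 8, 9], certain smooth two-layer networks [10] and matrix sensing [11]. Our $V$ is the entropy-type potential familiar from diagonal networks [9], applied only to the signal coordinates. Its correction in Appendix E is a standard perturbed test function, which expresses a fluctuation-dissipation relation in the sense of [14].

**Flat minimizers that do not generalize.** Wen, Li and Ma [12] construct such minimizers for two-layer networks, and observe in experiments that sharpness minimization can find them. Schliserman, Vansover-Hager and Koren [13] prove failures of sharpness-aware methods on constructed convex losses. Theorem 3.2 proves a failure for a neural network trained from random initialization. Here the signal is fully learned and no training noise remains active.

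## B Preliminary Lemmas

**Lemma B.1.** *Under Assumption 3.1, the following hold at initialization with probability at least $1-C/n$.*

1. *$|c_i-1|\le d^{-1/4}$ for $i\ge1$, and $|G_{ik}|\le\gamma$ for $i\ne k$. Moreover,*
$$\sum_{k\ge1}G_{0k}^2\le\frac{2n}d,\qquad\sum_{y_k=-1}(G_{0k})_+^2\ge\frac n{20d}.$$
2. *All $|z_{j,r,i}|$ and $|\langle\theta_{j,r},\mu\rangle|/\|\mu\|$ are at most $q$. Also $\sum_r\|\theta_{j,r}\|^2\le2s^2d$ and $A_\pm>0$. The $2m$ filters have linearly independent components orthogonal to $\mu,\xi_0,\dots,\xi_n$.*
3. *Some $r$ has $z_{+,r,0}\ge1/q$. For each $j$ and each $i\ge1$ there is a **witness** $(j,r)$, with $z_{j,r,i}\ge1/q$ and $z_{j,r,k}\le-1/q$ for all $k\neq i$. In case (b), the last inequality is required only for $k=0$.*

*Proof.* The first two items follow from Gaussian tail bounds and a union bound. For the two sums we use Chebyshev's inequality: the variables $\sqrt d\,G_{0k}$, $k\ge2$, are independent standard Gaussians up to normalizing factors close to 1. Linear independence holds almost surely.

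Each filter's preactivations have law $\mathcal N(0,s^2G/m)$, and $s/\sqrt m\ge1/q$. This law is within $Cn\gamma$ of $\mathcal N(0,s^2I/m)$ in total variation. A Gaussian exceeds its standard deviation with probability above $0.158$. So a filter is a witness for $i$ with probability at least $7^{-n-1}$ in case (a), and at least $0.02$ in case (b). The filters are independent, and a union bound finishes the proof. ∎

The next lemma is a reflection estimate, related to the coefficient bounds in [1, 2].

**Lemma B.2.** *Fix a filter and an interval of the path on which $z_k\le\bar q$ for all $k\ge1$. Let $\Delta$ denote the change since the start of the interval. Put $I_i=\sum_{k\ne i}G_{ik}\Delta\rho_k$ and $\hat z=\sup z_0^+$. Then*
$$|\Delta\rho_i|\le z_i^+(\text{start})+z_i^+(\text{now})+2\sup|I_i|, \tag{7}$$
*and, for $k\ge1$,*
$$\begin{gathered}|I_0|+|I_k-G_{0k}\Delta\rho_0|\le\bar q\gamma(1+\gamma\hat z),\qquad|\Delta\rho_0|\le3\hat z+1,\\ |\Delta\rho_k|\le C|G_{0k}|\hat z+\bar q(1+\gamma^2\hat z).\end{gathered} \tag{8}$$

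*Proof.* By (5), $\rho_i$ moves only while $z_i>0$. Apply $\Delta z_i=\Delta\rho_i+I_i$ between the infimum and supremum of those times. At each of these two times, either $z_i=0$ or we are at an endpoint. This gives (7).

Let $\rho^*=\sup\max_{k\ge1}|\Delta\rho_k|$ and $\rho_0^*=\sup|\Delta\rho_0|$. By (7),
$$\rho^*\le\bar q+2\gamma\rho_0^*+2n\gamma\rho^*,\qquad\rho_0^*\le2\hat z+2n\gamma\rho^* .$$
Hence $\rho^*\le\bar q+C\gamma\hat z$. Substituting this into the definition of $I_i$ and into (7) gives (8). ∎

**Lemma B.3.** *If $S_\pm\ge L/2$, and $\sigma$ is as in Theorem 3.3, then the test error is at most $2\exp(-L/(2\sigma^2\|\theta^\perp\|^2))$.*

*Proof.* We have $yf\ge L/2-U$, where $U=\sum_{j,r}\sum_x\langle\theta^\perp_{j,r},x\rangle^2$. Jensen's inequality with weights $\|\theta_{j,r}^\perp\|^2/\|\theta^\perp\|^2$ gives $\mathbb E\exp(U/(\sigma^2\|\theta^\perp\|^2))\le2$. Apply Markov's inequality. ∎

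## C Proof of Proposition 4.1

In this appendix, constants may depend on the problem, but not on $\alpha$ or the window length $\ell$. Constants $C_\ell$ may depend on $\ell$.

The Jacobian $J$ is globally Lipschitz. By orthogonality, $R=\sum_x\|x\|^2(F_+(x)+F_-(x))$, summed over all training patches, so $\nabla R$ is Lipschitz too. Choose a compact neighborhood $\mathcal K$ of the trajectory of (4) on which $K\succeq cI$ and $e^\top Kh\le-c\|e\|^2$. Extend $H=J^\top K^{-1}$ from $\mathcal K$ to a bounded Lipschitz map. Set $\Theta=\theta-He$ and $\Pi=I-HJ$, so that (4) reads $\dot\theta=-\Pi\nabla R$.

**Reaching $Z$.** By the inequalities of Doob and Gronwall, the first $T_0/\alpha$ iterates follow (3) in probability. Inside $\mathcal K$ we have $e_{t+1}=e_t+\alpha Kg_t+O(\alpha^2)$. Hence, for $k=1,2$,
$$\mathbb E_t\|e_{t+1}\|^{2k}\le(1-c\alpha)\|e_t\|^{2k}+C\alpha^{k+1}.$$
Stop the process on leaving $\mathcal K$. During the next $C\alpha^{-1}\log(1/\alpha)$ steps, its expected maximal displacement is at most $C\|e_{T_0/\alpha}\|+o(1)$. From then on,
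$$\mathbb E\big[\|e_t\|^4;\ \text{not stopped}\big]\le C\alpha^2. \tag{9}$$
Taking $T_0$ large, we may therefore assume (9) and start arbitrarily close to the initial point of (4).

**One window.** Consider $N=\ell/\alpha$ steps from a point of $\mathcal K$, relabeled $\theta_0$. Let $\varrho=\sqrt\alpha+\|e_0\|$. The iterates in the window are bounded by $C_\ell$. The inequalities of Burkholder and Gronwall bound $\max_t\|\theta_t-\theta_0\|$ by $C_\ell\varrho$ in $L^4$. Write
$$\theta_t-\theta_0=\alpha J_0^\top\sum_{k<t}g_k+\Xi_t,\qquad\Xi_t=\alpha\sum_{k<t}(J_k-J_0)^\top g_k .$$
Then $\Xi_t=O(C_\ell\varrho^2)$ in $L^2$. Define the linear process
$$\hat e_{t+1}=(I-\alpha vK_0)\hat e_t+\alpha K_0\zeta_t,\qquad\hat e_0=e_0,$$
which is $O(\varrho)$ in $L^2$. Taylor expansion and Gronwall's inequality give, up to $O(C_\ell\varrho^2)$ in $L^2$,
$$e_t=\hat e_t,\qquad h_t=-v\hat e_t,\qquad\theta_t=\theta_0+H_0(\hat e_t-e_0). \tag{10}$$
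Therefore
$$\mathbb E\,\Xi_N=-\alpha v\sum_{t<N}\mathbb E\Phi(\hat e_t)+O(C_\ell\varrho^3),\qquad\Phi(x)=\big(J(\theta_0+H_0(x-e_0))-J_0\big)^\top x .$$
Note that $\|\Phi(x)-\Phi(x')\|\le C(\|x\|+\|x'\|+\|e_0\|)\|x-x'\|$.

In $L^2$, $\hat e_t$ is within $C\varrho\exp(-c\alpha t)$ of the stationary solution of its recursion. That solution has covariance $\alpha K_0(2I-\alpha vK_0)^{-1}$. By Lindeberg's theorem and convergence of second moments, its 2-Wasserstein distance from $Y\sim\mathcal N(0,\alpha K_0/2)$ is $o(\sqrt\alpha)$, uniformly over the compact set $\mathcal K$. Thus
$$\alpha\sum_{t<N}\mathbb E\Phi(\hat e_t)=\ell\,\mathbb E\Phi(Y)+O(\varrho^2)+\ell\,o(\varrho^2).$$

Let $\theta'=\theta_0+H_0(Y-e_0)$. Then $\operatorname{Cov}(\theta',Y_i)=\frac\alpha2\nabla M_i(\theta_0)$. For a patch $x$ of example $i$, Gaussian integration by parts and orthogonality give
$$\mathbb E\big[Y_i\langle\theta'_{j,r},x\rangle_+\big]=\alpha jy_i\|x\|^2\,\langle\theta_{0,j,r},x\rangle_+\;\mathbb P\big(\langle\theta'_{j,r},x\rangle>0\big).$$
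By Markov's inequality, $\langle\theta_{0,j,r},x\rangle_+\,\mathbb P(\langle\theta'_{j,r},x\rangle\le0)\le C\varrho$. This bound holds at the kink as well. Summing over patches yields $\mathbb E\Phi(Y)=\alpha\nabla R(\theta_0)+O(\alpha\varrho)$.

Since $\Pi_0J_0^\top=0$,
$$\Theta_N-\Theta_0=\Pi_0\Xi_N+O\big(\|\theta_N-\theta_0\|^2+\|e_N\|^2\big).$$
By (10), the remainder has mean at most $C\varrho^2+C_\ell\varrho^4$. We conclude that
$$\mathbb E(\Theta_N-\Theta_0)=-v\alpha\ell\,\Pi_0\nabla R(\theta_0)+O(\varrho^2)+C_\ell\big(O(\varrho^3)+o(\varrho^2)\big),$$
and $\mathbb E\|\Theta_N-\Theta_0\|^2\le C_\ell\varrho^4$.

**Summing the windows.** There are $O(1/(\alpha\ell))$ windows, each of slow length $v\alpha\ell$. By (9), the errors in the conditional means sum to $C/\ell+o(1)$ in expectation. The martingale part has total variance $O(C_\ell\alpha)$. By the fourth moment bounds, the largest residual and the largest displacement within a window tend to zero in probability.

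Gronwall's inequality now compares $\Theta$ with (4), and also rules out an exit from $\mathcal K$. Let $\alpha\to0$, and then let $\ell,T_0\to\infty$. ∎

## D One Stray Patch Prevents Generalization

We work on the event of Lemma B.1. In particular, $\frac12I\preceq G\preceq2I$.

### D.1 Proof of Lemma 4.2

We first check that a witness stays inactive on the patches for which Lemma B.1 gives $z_k\le-1/q$, as long as $z_k\le\bar q$ for $k\ge1$. While it is inactive on them, $\rho_0=0$ and $\rho_k=z_k^+-z_k^+(\text{init})$ for $k\ge1$, in both case (a) and case (b). Those preactivations therefore move by at most $n\gamma\bar q<1/q$, which proves the claim.

Consequently the two witnesses for example $i$ obey $\dot z_i=\varphi_iz_i$ and $\dot z_i=\psi_iz_i$ exactly. Since $\varphi_i+\psi_i=-4\chi c_i^2$, their product is at least $q^{-2}\exp(-5\chi\tau)$. For every $x\in\mathbb R^n$,
$$\|J^\top x\|^2\ge2\sum_{i\ge1}c_ix_i^2(P_i+Q_i)\ge q^{-2}\exp(-5\chi\tau)\,\|x\|^2. \tag{11}$$

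Flow (3) is the gradient flow of $\mathcal L=\sum_i\phi(M_i)$, where $\phi'(M_i)=-h_i$ and $\phi(L)=0$. Initially $\mathcal L\le\bar q$, and $\phi'^2\ge c\phi/(1+\phi)$. By (11),
$$-\dot{\mathcal L}=\|\dot\theta\|^2\ge\|h\|^2/q^2\ge\mathcal L/\bar q .$$
So the flow converges exponentially, uniformly in $\varepsilon$. Its length and $\int\|h\|$ are at most $\bar q$. This also maintains $z_k\le\bar q$, which closes the argument for (3).

Along (4), $\dot R=-\|\dot\theta\|^2$. Hence $R\le\bar q$, $\int\|\dot\theta\|^2\le\bar q$ and $\|\dot\theta\|\le\|\nabla R\|\le\bar q$. The bound on $R$ gives $z_k\le\bar q$ for $k\ge1$, so (11) persists and the solution is global.

On bounded slow-time intervals, (11) bounds $\lambda$ uniformly in $\varepsilon$. The last claim follows from (6) and continuous dependence on parameters. ∎

### D.2 Two estimates for the slow flow

Constants $C'$ may depend on the training set, $\delta$ and the initialization. They do not depend on $\varepsilon$ or on the tolerances chosen below. Let $\nu=\|\dot\theta^\perp\|$. By (5),
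$$\nu^2\ge\sum_{i=0}^nc_i\big[(\lambda_i-c_i)^2P_i+(\lambda_i+c_i)^2Q_i\big]. \tag{12}$$
Example $k\ge2$ contributes two quantities, $P_k$ and $Q_k$. Example 1 contributes four, $P_1,Q_1,P_0,Q_0$, which share one multiplier. The points $\pm c_1,\pm c_0$ are at least $1/2$ apart, except for the pair $\pm c_0$. Therefore $C\nu^2$ bounds each of
$$\sum_{k\ge1}\min(P_k,Q_k),\quad\min(\delta^2P_0,P_1),\quad\min(\delta^2P_0,Q_1),\quad\delta^6\min(P_0,Q_0). \tag{13}$$
Likewise, *all but the largest of an example's quantities are at most $C'\nu^2$*.

Put $\bar c_1=c_0$, $\bar c_k=c_k$ for $k\ge2$, and $\bar\Lambda_j=\sum_{i\ge1:\,y_i=j}\bar c_i$. The noise part of $R$ equals $X+\sum_i\bar c_iN_i$. Hence
$$\dot\theta^\perp=\sum_i(\lambda_i-\bar c_i)\nabla N_i-\nabla X .$$
Take the inner product with $\dot\theta^\perp$ and use $\dot N_i=-\dot S_{y_i}$. This gives $\dot X+\nu^2=-\sum_j(\Lambda_j-\bar\Lambda_j)\dot S_j$.

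By (6),
$$\dot S_j=4\varepsilon(A_j+B_j)(\Lambda_j-\varepsilon'),\qquad|\varepsilon'|\le\varepsilon n. \tag{14}$$
Moreover, $A_j+B_j\le C'$, because $A_jB_j$ does not increase and $|S_j|\le L+R/\delta^2$. Maximizing over $\Lambda_j$, and then using $\|\nabla X\|^2\le C'X$, we obtain
$$\dot X+\nu^2\le C'\varepsilon,\qquad\nu^2\le C'(X+\varepsilon). \tag{15}$$
For $\varepsilon=0$ we have $\dot X=-\nu^2$.

### D.3 Proof of Lemma 4.3

**Negative filters.** Consider an interval that starts with $b\le\bar q$ and on which $\int\psi_0^+\le C$. For a negative filter, (5) and Gronwall's inequality give $\hat z\le C(\bar q+\sup|I_0|)$. By (8),
$$b\le\bar q\quad\text{on this interval.} \tag{16}$$

**Growth of the stray patch.** At the end of (3), $P_0\le\delta^2\bar q$. Until $P_0$ reaches $L/2$, we have $P_1=L-P_0+Q_0+Q_1\ge L/2$. Then (12) gives $|\lambda_1-c_1|\le C\nu$, so
$$\varphi_0\ge\delta^2(1-C\nu^2).$$
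Including the first stage, $\int\psi_0^+\le\int\varphi_0^-\le\delta^2\bar q$ over this period.

Take a positive filter with $z_0(\text{init})\ge1/q$, and let $Y=z_0(\text{init})+\rho_0=z_0-I_0$. While $|I_0|\le Y/2$, we have $(\log Y)^{\boldsymbol\cdot}=\varphi_0z_0/Y$. Thus $Y$ stays above $0.9$ times its running maximum, which is at least $1/q$. Now (8) gives $|I_0|\le Y/4$, so the condition persists. It follows that $\log Y\ge\delta^2\tau/2-\log q-1$, and $P_0$ reaches $L/2$ in finite time.

**Convergence.** Since $|\dot a|\le\nu\le\bar q$, the path first spends time at least $1/(\delta\bar q)$ with $P_0\in[L/4,L/2]$. As $\int\nu^2\le\bar q$, some such time $\tau_1$ has $\nu^2\le\delta\bar q$.

At that time, (13) and (16) give $\sum_{k\ge0}Q_k\le\delta\bar q$. Hence $X(\tau_1)\le0.8L(c_1-c_0)$. Because $X$ does not increase, from then on
$$P_1\le0.8L,\qquad0.2L+Q_0+Q_1\le P_0\le C+Q_0 .$$
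By (13),
$$\nu^2\ge c\delta^2(X-2\delta^2Q_0),\qquad\nu^2\ge c\delta^4X .$$
So $X\to0$.

Let $\hat b$ be the running maximum of $b$, so that $\delta^2Q_0\le\delta^4\hat b^2$. Write $\int\nu=\int-\dot X/\nu$ and split the range of $X$ at $4\delta^4\hat b^2$. This gives
$$\int_{\tau_1}^\tau\nu\le C/\delta+C\hat b .$$
By (12), $\psi_0^+\le|\varphi_0|\le C\delta\nu$. As long as $\hat b\le1/\delta$, we therefore have $\int\psi_0^+\le C$, and (16) improves the bound to $\hat b\le\bar q$. So $b\le\bar q$ for all time. It follows that $P_0\le C$ and that the path has finite length. ∎

### D.4 Proof of Lemma 4.4

Choose a small $\omega>0$, and then a much smaller $x_0>0$. By Lemma 4.3, choose $\tau_2$ at which the path for $\varepsilon=0$ has $X\le x_0/2$. Finally, take $\varepsilon$ small.

By Lemma 4.2, the bounds in the first claim hold up to $\tau_2$. At that time $X\le x_0$, $P_0\ge L/2$, $A_j=\Theta(\varepsilon)$ and $B_j=O(\varepsilon)$.

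**The positive class learns its signal.** Let $\tau_3$ be the first later time at which $\max_jS_j=L-\omega$. Before then, every $N_i\ge\omega$.

While $X\le\omega/10$, the largest quantity of example 1 is $P_0$, and that of example $k\ge2$ is $P_k$. Each is at least $\omega/2$, and none appears in $X$. Hence $X\le C'\nu^2$. By (15), $X\le\max(x_0,C'\varepsilon)$ throughout $[\tau_2,\tau_3]$.

Now (12) and (15) give
$$|\lambda_i-\bar c_i|\le C'\sqrt{(x_0+\varepsilon)/\omega}\le\delta^2 .$$
So $\lambda_i\ge0$ and $\psi_i<0$, which is the second claim. By (16), $b\le\bar q$ on this interval. Also $P_0\le N_1+Q_0+Q_1\le C$.

Since $n_+\ge n_-+2$, we have $\bar\Lambda_+-\bar\Lambda_-\ge1/2$. By (6), $B_\pm$ do not increase and $A_+$ grows exponentially. The growth rate of $\log A_-$ is at most $1-1/(10n)$ times that of $\log A_+$. Thus $\tau_3<\infty$ and $A_-(\tau_3)=O(\varepsilon^{1/(10n)})$. In particular, $S_+(\tau_3)=L-\omega$.

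**The stray patch is not relearned.** Suppose $S_j\le L-\omega$. Then each example of class $j$ has a patch with $P_i\ge\omega/2$. By (12), $\Lambda_j\ge1-C'\nu/\sqrt\omega$. By (14),
$$\dot S_j\ge-C'\varepsilon\nu^2/\omega .$$
In the same way, $S_j\ge L+\omega$ implies $\dot S_j\le C'\varepsilon\nu^2/\omega$. Recall that $\int\nu^2\le\bar q$. For small $\varepsilon$, we conclude that $S_\pm\le L+2\omega$ always, and that $S_+\ge L-2\omega$ after $\tau_3$.

After $\tau_3$, positive examples therefore have $|N_i|\le2\omega$. All of their quantities, including the largest, are then at most $C'(\nu^2+\omega)$. Negative examples have $N_k\ge-2\omega$, so $Q_k\le C\nu^2+2\omega$.

Thus $X\le C'(\nu^2+\omega)$, and (15) keeps $X\le C'\omega$ for all $\tau\ge\tau_3$. Hence $P_0,Q_0\le C'\omega$. For $\omega$ small enough, $a,b\le1$. ∎

### D.5 Proof of Theorem 3.2

By Fatou's lemma, $\mathbb P(yf<0)$ is lower semicontinuous in $(\theta,\mu)$. The path up to any finite slow time is compact. By Proposition 4.1, it suffices to show that $\mathbb P(yf<0)>0.24$ along the path.

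**Before $\tau_2$.** First let $\varepsilon=0$, so that $f=F_+(\xi)-F_-(\xi)$. This is a quadratic form on each cell cut out by the filters' hyperplanes.

The filters' components orthogonal to the training data never change, and they are linearly independent. So the form is nonzero on every cell where some filter is active. Such cells have total probability at least $1/2$. Since $y$ is independent of $\xi$, we get $\mathbb P(yf<0)\ge1/4$. Lemma 4.2, compactness and semicontinuity give the claim for small $\varepsilon>0$.

**After $\tau_2$.** Put $E=\bar q(1+1/(\delta d))$. By Lemma 4.4, positive filters have $\hat z\le C/\delta$.

Apply Lemma B.2 from initialization. It gives $|\rho_0-z_0^+|\le E$: use $z_0=z_0(\text{init})+\rho_0+I_0$ when $z_0\ge0$, and (7) otherwise. Since $z_k\le\bar q$, it also gives
$$\rho_{+,r,k}(\tau_2)\le-G_{0k}\,z^+_{+,r,0}(\tau_2)+E\qquad(k\ge1). \tag{17}$$

For $y_k=-1$, these coefficients do not increase on $[\tau_2,\tau_3]$, because $\psi_k<0$. On $[\tau_3,\infty)$ we have $\hat z\le1$, so by (8) they move by at most $\bar q$. Thus the bound (17) holds at every later time for these $k$, after enlarging $E$.

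Sum over $r$ and over the negative examples with $G_{0k}>0$. Using $a(\tau_2)\ge\sqrt{L/2}/\delta$, the positive filters $\theta_+$ satisfy
$$\|\theta_+^\perp\|\ge\frac12\Big(\sqrt{\frac n{20d}}\;a(\tau_2)-\sqrt{mn}\,E\Big)-\sqrt{2d}\ \ge\ \frac c\delta\sqrt{\frac nd}-\sqrt{2d}.$$
The last step uses $\delta\le\sqrt n/d$. Negative filters have $\hat z\le\bar q$, so (8) gives $\|\theta_-^\perp\|\le2\sqrt d$.

For a test patch $\xi$, let $U=F_+(\xi)+F_+(-\xi)$. This is a nonnegative Gaussian quadratic form with mean $\bar U=\|\theta^\perp_+\|^2/d$. Diagonalizing it gives $\mathbb E\exp(-U/(2x\bar U))\le(1+1/x)^{-1/2}$. Hence $\mathbb P(U\le x\bar U)\le2\sqrt x$.

Take $x=10^{-6}$. By the symmetry of $\xi$,
$$\mathbb P\big(F_+(\xi)\ge x\bar U/2\big)\ge0.499 .$$
Also $\mathbb EF_-(\xi)\le2$, so $\mathbb P(F_-(\xi)\ge1000)\le0.002$.

If $\delta d/\sqrt n$ is below a small constant, then $x\bar U/2>1000+2L$. With probability at least $0.497$, we then have $F_+(\xi)-F_-(\xi)>2L\ge S_-$. On this event a test point with $y=-1$ is misclassified. Therefore $\mathbb P(yf<0)\ge0.248$. ∎

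### D.6 Proof of Theorem 3.4

A $\kappa$-flat iterate has $a\le1$. By Proposition 4.1, it is arbitrarily close to a point of the path with $a\le2$ and $b\le\bar q$. By Lemma 4.4, every filter has $\hat z\le C/\delta$. At that point, Lemma B.2 gives
$$|\rho_0|\le E,\qquad|\rho_k|\le C|G_{0k}|/\delta+E .$$
By Lemma B.1 and $s^2d\ge\bar q$,
$$\|\theta^\perp\|^2\le C\Big(s^2d+\frac{mn}{d\delta^2}\Big).$$
Apply Lemma B.3 with $\sigma^2=3/d$.

Without the stray patch, Lemmas 4.2 and B.2 hold with $\hat z=0$. All coefficients are then at most $\bar q$, so $\|\theta^\perp\|^2\le Cs^2d$. ∎

## E Label Noise GD Generalizes for Arbitrary Noise

We prove Theorem 3.3. Work on the compact set $\mathcal C=\{V\le2V_0\}$, and let constants depend on everything except $\alpha$. Put $D=-\langle h,e\rangle$, which satisfies $D\ge c\|e\|^2$ on $\mathcal C$.

**Increment of $V$.** Let $g^{(j)}=\sum_{y_i=j}g_i$. Since the noise is orthogonal to $\mu$, update (1) multiplies $A_j$ by exactly $(1+2\alpha\varepsilon g^{(j)})^2$ when $\alpha$ is small. Also
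$$V=\|\theta\|^2-\frac L\varepsilon\sum_j\Big(1+\log\frac{A_j}L\Big),\qquad\langle\nabla M_i,\theta\rangle=2M_i .$$
Therefore
$$\Delta V=4\alpha\langle g,e\rangle+\alpha^2g^\top Kg+4\alpha^2\varepsilon L\sum_j(g^{(j)})^2+O(\alpha^3),$$
and
$$\mathbb E_t\Delta V=-4\alpha D+4\alpha^2v(R+\varepsilon Ln)+O(\alpha^2\|e\|^2+\alpha^3). \tag{18}$$

**A correction for the fluctuations.** Fix a small $\iota>0$. Approximate the continuous matrix field $(K+\iota I/n)^{-1}$ uniformly on $\mathcal C$ by a smooth positive definite field $\Gamma$. We can ensure that
$$\|\Gamma K\|\le1+\iota,\qquad\operatorname{tr}(K\Gamma K)\ge4R-2\iota .$$
Since $\Delta e=\alpha Kg+O(\alpha^2)$, the form $\mathcal Q=e^\top\Gamma e$ satisfies $|\Delta\mathcal Q|\le C(\alpha\|e\|+\alpha^2)$ and
$$\mathbb E_t\Delta\mathcal Q=2\alpha e^\top\Gamma Kh+\alpha^2v\operatorname{tr}(K\Gamma K)+O(\alpha\|e\|^3+\alpha^2\|e\|+\alpha^3).$$

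Let $\mathcal U=\vartheta(\mathcal Q)$, where $\vartheta$ is smooth with $0\le\vartheta'\le1$, equals the identity on $[0,u]$, and is constant on $[2u,\infty)$. Choose $u\le\iota$ so small that, where $\mathcal Q\le2u$, the first and cubic terms above total at least $-2\alpha(1+3\iota)D$. This is possible because $h=-ve+O(\|e\|^2)$. As $1-\vartheta'(\mathcal Q)\le C\|e\|$, on all of $\mathcal C$ we get
$$\mathbb E_t\Delta\mathcal U\ge-2\alpha(1+3\iota)D+\alpha^2v(4R-2\iota)-C(\alpha^2\|e\|+\alpha^3). \tag{19}$$

**Combining the two.** Let $\mathcal V=V-(2-8\iota)\mathcal U$, and let $\mathcal X\ge0$ be the left side of (2). Combine (18) and (19), and absorb the $\alpha^2\|e\|$ terms into $\alpha D$. For small $\alpha$,
$$\mathbb E_t\Delta\mathcal V\le-2\iota\alpha D-4v\alpha^2\mathcal X+C_1\iota\alpha^2,$$
where $C_1$ does not depend on $\iota$.

Stop at the exit from $\mathcal C$ or at step $\bar T/(v\alpha^2)$, whichever comes first. Here $\bar T=vT/(nm)^2$. Summing the last display gives $\mathbb E\sum_t\alpha D_t=O(1)$. Since $|\Delta\mathcal V|\le C(\alpha\|e\|+\alpha^2)$, the martingale part of $\mathcal V$ has total variance $O(\alpha)$.

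By Doob's inequality, with probability tending to 1, at all times up to and including the stopping time,
$$V(\theta_t)+\sum_{k<t}\big(2\iota\alpha D_k+4v\alpha^2\mathcal X_k\big)\le V_0+5\iota+C_1\iota\bar T/v .$$
Choose $\iota$ so that the right side is below $2V_0$. Then the process never leaves $\mathcal C$, and $\|\theta_t^\perp\|^2\le2V_0$. The time average of $\|e\|^2$ tends to zero, and that of $\mathcal X$ is at most $V_0/\bar T$.

By (2), $\mathrm{Mem}\le\mathcal X/(c_*-\varepsilon)$. Also
$$|S_j-L|\le\|e\|+\mathrm{Mem},\qquad|R-\varepsilon Ln|\le\mathcal X+\varepsilon\sqrt n\,\|e\| .$$
Markov's inequality over the steps gives the first claim for large $T$. Lemma B.3 gives the second.

Finally, with probability $1-C\exp(-cm)$, Gaussian initialization has $\|\theta_0\|^2\le4\sigma_0^2d$ and $A_\pm\ge\sigma_0^2\varepsilon/16$. If $\sigma_0^2\varepsilon d\le1$, then $V_0\le C\varepsilon^{-1}\log(2/(\sigma_0\|\mu\|))$, with $C$ depending only on $p$. This gives the stated error bound. ∎
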